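\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Adam Theorem for Spectral Heavy-Tail Onset\\
\large One-Sided Energy Bounds, Entropy Decay, and Pathwise Hitting Laws}
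\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Liu's law
\[
 \tau_\eps=\Theta\!\left(\Delta_1^{-\gamma}d^\rho\log(\Psi_0/\eps)\right)
\]
for the onset of a heavy spectral tail in the closed state evolution of full-batch Adam. The original argument computes the asymptotic profile of the Adam update. Only a lower bound on its energy is needed, and Cauchy--Schwarz supplies it. Convexity then makes relative entropy decay along every path, and Pinsker's inequality controls the spike penalty. The proof uses no Hermite calculus, covariance concentration, sign-kernel expansion, or supermartingale, and it gives the upper bound almost surely. We state the conditions that the original proof uses beyond its numbered hypotheses, weaken them, and explain by examples why they are retained.
\end{abstract}

\tableofcontents

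\section{The short-proof target}
This note reproves the main result of Liu \cite[Theorem 8.1]{L}. That result concerns the full-batch Adam iteration
\begin{gather*}
 m_t=\beta_1m_{t-1}+(1-\beta_1)G_t,\qquad
 v_t=\beta_2v_{t-1}+(1-\beta_2)(G_t\odot G_t),\\
 U_t=\frac{\widehat m_t}{\sqrt{\widehat v_t}+\eps_{\rm A}},\qquad
 W_{t+1}=W_t-\eta U_t\in\R^{h\times d}.
\end{gather*}
Here $\widehat m_t=m_t/(1-\beta_1^t)$, $\widehat v_t=v_t/(1-\beta_2^t)$, and $G_t$ is the population gradient of a Gaussian teacher--student model. The first step opens a gap $\Delta_1$ between the top eigenvalue and the bulk. The theorem counts the steps until the top of the spectrum is close to a power law.

The passage from spikes to heavy tails was studied in \cite{W,K}. Liu posed it as a hitting problem in \cite{L0} and obtained an upper bound from an assumed spreading rate. The only proof of the two-sided law that we know is the one in \cite{L}, which composes eight statements and a supermartingale argument. We keep two ideas from \cite{L0,L}: by Weyl's inequality a Gram step mixes the current profile with the update profile, and relative entropy is convex under this mixing. Three changes shorten the argument to the chain in Figure~\ref{fig:map}.
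\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item The hypotheses already control the shape of the update and the fastest possible decay. It remains to bound the update energy from \emph{below}. One covariance inequality does this, replacing the bivariate Gaussian kernel, its Taylor expansion, and the transport of regular variation.
\item The spike penalty is at most a constant times the relative entropy, so the hitting law needs no separate contraction for it.
\item The decay holds on every path, so the hitting bounds follow by iterating a scalar inequality.
\end{enumerate}

\begin{figure}[ht]
\centering
\fbox{$\displaystyle
\text{edge profile}
\xrightarrow{\text{Cauchy--Schwarz}}\text{energy bound}
\xrightarrow{\text{convexity}}\text{entropy decay}
\xrightarrow{\text{Pinsker}}\text{onset}$}
\caption{The steps of the proof: Proposition~\ref{prop:energy}, Proposition~\ref{prop:step}, Theorem~\ref{thm:main}.}
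\label{fig:map}
\end{figure}

\paragraph{What ``the same theorem'' means.}
We recover every conclusion of \cite[Theorem 8.1]{L}. Its seven numbered hypotheses are not all that its proof uses. The state evolution is specified partly in words, and the intermediate lemmas have premises that are not repeated in the final statement. Section~\ref{sec:model} writes these out and locates each in \cite{L}. We do not claim the theorem from the seven items with this context removed; Appendix~\ref{app:nofree} shows the obstructions. No result of \cite{L} is used as a lemma.

\section{Spectral potential and onset time}
Let $\lambda_1(t)\ge\lambda_2(t)\ge\cdots$ be the eigenvalues of $C_t=d^{-1}W_t^\top W_t$, and let $\Pi$ project onto the top $k=k(d)$ eigenvectors. For $i\le k$ put
\[
 \Lambda_t=\sum_{j\le k}\lambda_j(t),\qquad
 p_i(t)=\frac{\lambda_i(t)}{\Lambda_t},\qquad
 q_i=\frac{i^{-\alpha_\star}}{\sum_{j\le k}j^{-\alpha_\star}}.
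\]
Write $H(z)=\KL(z\|q)=\sum_iz_i\log(z_i/q_i)$ and $H_t=H(p(t))$. Given $\nu\ge0$ and $\theta\ge q_1$, the potential and the onset time are
\[
 \Psi_t=H_t+\nu\bigl(p_1(t)-\theta\bigr)_+^2,\qquad
 \tau_\eps=\inf\{t\ge0:\Psi_t\le\eps\}.
\]
The trajectory is adapted to a filtration $(\F_t)$. We regard $\Delta_1$ and $\Psi_0>\eps$ as given, and abbreviate
\[
 \delta=\Delta_1^\gamma d^{-\rho},\qquad \ell=\log(\Psi_0/\eps).
\]
Limits are taken as $d\to\infty$ with $\eps>0$, $\nu$ and the exponents fixed. All conditions are imposed for $t<\tau_\eps$. All $o(\cdot)$ bounds are deterministic and uniform in such $t$ and in $i\le k$. We write $A\gtrsim B$ when $A\ge cB$ for a constant $c>0$ with the same uniformity.

\section{The closed Adam state evolution}
\label{sec:model}
\subsection{Numbered hypotheses}
We follow the numbering of \cite[Theorem 8.1]{L}. Its hypotheses 1 (Stein--Hermite regularity) and 2 (covariance concentration) will not be used.
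\begin{enumerate}[label=(H\arabic*),start=3,itemsep=3pt]
\item \emph{Gaussian gradients.} The gradients are jointly Gaussian, so their linear combination $\widehat m_t$ is a Gaussian vector in $\R^{hd}$. Let $R_t$ be its correlation matrix and $K_t$ the second-moment matrix of $S_t=\sign(\widehat m_t)$.

\item \emph{Bounded thresholds and balance.} Each coordinate of $\widehat m_t$ has positive variance, and its mean is at most $T$ standard deviations from zero. Write $U_t=D_tS_t$ with $D_t$ diagonal, and put $\bar d_t^{\,2}=\tr(D_t^2)/(hd)$. If $f_i\in\R^{hd}$ is the tensor product of the $i$th pair of unit singular vectors of $W_t$, then
\[
 f_i^\top D_tK_tD_tf_i=(1+o(1))\,\bar d_t^{\,2}\,f_i^\top K_tf_i.
\]
This is the balance condition of \cite[Definition 4.3]{L}.

\item \emph{Edge profile and transfer.} With $\delta_0=\Delta_1^{a_0}d^{-\rho_0}$, $s>0$, and $L$ positive and slowly varying, the edge coordinates and the transfer function satisfy
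\[
 x_i=\delta_0L(i)i^{-s}+e_i,\qquad \|e\|_1=o(\delta_0),\qquad
 \T(x)=c_\star x^n+O(x^{n+1}),\quad c_\star\ne0.
\]
The order $n\ge1$ is called $q$ in \cite{L}. The exponents are $\gamma=na_0$, $\rho=n\rho_0$ and $\alpha_\star=ns$, so $\delta=\delta_0^n$. Put $Z_k=\sum_{i\le k}L(i)^ni^{-\alpha_\star}$.

\item \emph{Scalarized work.} In the top window,
\[
 d^{-1}\Pi(W_t^\top U_t+U_t^\top W_t)\Pi=2a_t\Pi C_t\Pi+R_t^\parallel,\qquad
 d^{-1}\Pi U_t^\top U_t\Pi=B_t+R_t^\perp,
\]
where $\|R_t^\parallel\|_\op+\|R_t^\perp\|_\op=o(\delta\Lambda_t/k)$. In the eigenbasis of $C_t$ we have $B_t=(\tr B_t)\diag b(t)$ for a probability vector $b(t)$.

\item \emph{Target mismatch.} $H(b(t))\le\eta_0H_t$ for a constant $\eta_0\in[0,1)$.
\end{enumerate}
The updated window mass, the mixing weight and the mixed profile are
\[
 N_t=(1-2\eta a_t)\Lambda_t+\eta^2\tr B_t,\qquad
 \kappa_t=\frac{\eta^2\tr B_t}{N_t},\qquad
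 y(t)=(1-\kappa_t)p(t)+\kappa_tb(t).
\]

\subsection{Closure relations}
Three relations connect these objects. They are described in words or used tacitly in \cite{L}. The formulas below are our reading of them, and are what we mean by the \emph{closed state evolution}.
\begin{enumerate}[label=(S\arabic*),itemsep=3pt]
\item $\T$ is the spectral transfer function of the momentum correlation: $R_tf_i=\T(x_i)f_i$. See \cite[Section 5 and Appendix E]{L}.
\item $b(t)$ is the normalized projected update energy: $(B_t)_{ii}=w_t\,f_i^\top D_tK_tD_tf_i$ for a scalar $w_t>0$. See \cite[Appendices D--F]{L}. Here and in (H4), $K_t$ may also be taken to be its correlation-dependent part $\Cov(S_t)$. Our proof covers both choices.
\item The window is closed: the eigenvalues $\mu_1\ge\dots\ge\mu_k$ of $\Pi C_{t+1}\Pi$ on the range of $\Pi$ satisfy $\sum_{i\le k}|\lambda_i(t+1)-\mu_i|=o(\delta\Lambda_t)$. In \cite[Appendix F]{L} the two lists are identified.
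\end{enumerate}

\subsection{Premises inherited from the original lemmas}
\begin{enumerate}[label=(C\arabic*),itemsep=3pt]
\item \emph{Scale.} $\delta_0\to0$, $\eta=O(1)$, $1-2\eta a_t\gtrsim1$, and $\eta^2w_t\bar d_t^{\,2}Z_k\gtrsim N_t$.
\item \emph{Growing windows.} Either $k$ is bounded, or for a constant $M$
\begin{equation}\label{eq:ratio}
 |\log(p_i(t+1)/q_i)|\le M\qquad(i\le k).
\end{equation}
\item \emph{Spike direction.} $b_j(t)\le\theta+o(1)$ for an index $j$ at which $y(t)$ is largest.
\end{enumerate}
Condition (C1) comes from \cite[Theorem 6.2 and Appendices E, F]{L}. Its last inequality normalizes the scalar prefactors. It is one half of the normalization implicit there in passing from the energy profile to $\kappa_t\asymp\delta$. The bound \eqref{eq:ratio} is required for all windows in \cite[Lemma 7.1]{L}. Condition (C3) weakens the premise of \cite[Lemma 7.2]{L}, where the leading index stays $j=1$ and $b_1\le q_1+o(1)$. We use (C3) only for the one-step drift of $\Psi_t$. The hitting law holds without it.

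\section{One-sided update energy}
Taking signs retains a fixed fraction of the variance along each eigenvector of the correlation matrix.

\begin{lemma}[Sign variance]\label{lem:sign}
Let $\xi$ be a centered Gaussian vector with unit variances and covariance $R$. Let $S_j=\sign(\xi_j-\zeta_j)$ with $|\zeta_j|\le T$. If $Rf=rf$ and $\|f\|_2=1$, then
\[
 \Var(f^\top S)\ge4\phi(T)^2r,
\]
where $\phi$ is the standard normal density.
\end{lemma}

The covariance identity in its proof is Bussgang's \cite{B}; see \cite{DB} for a modern account. The lemma is the only Gaussian calculation we need.

\begin{proposition}[Energy bound]\label{prop:energy}
Under (H3)--(H6), (S1), (S2) and (C1), there is a constant $c_0>0$ such that $\kappa_t\ge c_0\delta$ for large $d$. If $k$ is bounded, then also $\kappa_tb_i(t)\gtrsim\delta$ for every $i\le k$.
\end{proposition}

The rest of the argument uses (S1) and (S2) only through this proposition.

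\section{Gram step and entropy decay}
Let $z^\downarrow$ denote the decreasing rearrangement of a vector $z$.

\begin{proposition}[One step]\label{prop:step}
In the closed state evolution, under (H3)--(H7), (C1) and (C2),
\begin{gather}
 \|p(t+1)-y(t)^\downarrow\|_1=o(\delta),\label{eq:mix}\\
 H_{t+1}\le\bigl(1-(1-\eta_0)\kappa_t\bigr)H_t+o(\kappa_t).\label{eq:decay}
\end{gather}
\end{proposition}

\section{Main result: the pathwise Adam theorem}
By a \emph{finite-width approximation} of a deterministic flow we mean a trajectory whose potential, with probability $1-o(1)$, stays within $o(1)$ of that of the flow up to the flow's onset time.

\begin{theorem}[Adam hitting law]\label{thm:main}
In the closed state evolution, assume (H3)--(H7), (C1) and (C2). Put $c=(1-\eta_0)c_0/2$. The following hold for large $d$.
\begin{enumerate}[label=(\alph*),itemsep=3pt]
\item Almost surely,
\begin{equation}\label{eq:upper}
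 \tau_\eps\le1+\frac{\ell+\log(1+\nu/2)}{c\delta}.
\end{equation}
\item Under (C3), almost surely $\Psi_{t+1}\le(1-c\delta)\Psi_t$ for all $t<\tau_\eps$.
\item Suppose that the no-teleportation condition
\begin{equation}\label{eq:nt}
 \E[\Psi_{t+1}\mid\F_t]\ge(1-c_2\delta)\Psi_t-o(\delta\Psi_t)
\end{equation}
holds for $t<\tau_\eps$, with a constant $c_2>0$. Then
\begin{equation}\label{eq:lower}
 \tau_\eps\ge\frac{\ell}{c_2\delta}-o(1/\delta)
\end{equation}
for the deterministic flow, and with probability $1-o(1)$ for its finite-width approximations. It also holds almost surely for a random flow satisfying \eqref{eq:ratio} in which $a_t$ and $B_t$ are $\F_t$-measurable.
\end{enumerate}
In the setting of (c), with $\ell$ bounded away from zero, it follows that
\[
 \boxed{\tau_\eps=\Theta\!\left(\Delta_1^{-\gamma}d^\rho\log(\Psi_0/\eps)\right)},
 \qquad \gamma=na_0,\quad\rho=n\rho_0.
\]
\end{theorem}

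To obtain the inequalities as printed in \cite{L}, take $c_1=c/(1+\log(1+\nu/2))$, decreased if necessary so that $c_1\le c_2$. Taking expectations in (b) and (a) gives
\[
 \E[\Psi_{t+1}\mid\F_t]\le(1-c_1\delta)\Psi_t,\qquad
 \E\tau_\eps\le1+\frac{1+\ell}{c_1\delta},
\]
and \eqref{eq:lower} implies the printed lower bound. The two bounds of \cite{L} likewise match only when $\ell$ is bounded away from zero.

\section{Discussion and limits of the claim}
Adam enters the proof once, in the estimate $\kappa_t\gtrsim\delta$. The exponents arise because the transfer raises edge coordinates of size $\delta_0$ to the power $n$. Attraction to the power law comes from (H7), and the matching lower bound comes from \eqref{eq:nt}. This is why the exact sign kernel and the asymptotics of the update profile can be left uncomputed.

Like the original, the theorem is conditional on the state evolution. We do not show that a given finite network trained by Adam satisfies the conditions of Section~\ref{sec:model}.

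Appendices~\ref{app:energy}--\ref{app:main} contain the whole proof. They quote two textbook inequalities. Weyl's inequality says that adding a symmetric matrix $E$ to a symmetric matrix moves each ordered eigenvalue by at most $\|E\|_\op$ \cite{Bh}. Pinsker's inequality says that $\|z-q\|_1^2\le2\KL(z\|q)$ for probability vectors \cite{CT}.

\appendix

\section{Proof of the energy bound}
\label{app:energy}
\begin{proof}[Proof of Lemma~\ref{lem:sign}]
The variable $Y=f^\top\xi$ has variance $r$, and Gaussian regression gives $\E[Y\mid\xi_j]=(Rf)_j\xi_j=rf_j\xi_j$. Since $\E[\xi_jS_j]=2\phi(\zeta_j)$,
\[
 \sqrt{r\Var(f^\top S)}\ \ge\ \Cov(Y,f^\top S)
 =2r\sum_jf_j^2\phi(\zeta_j)\ \ge\ 2r\phi(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
The sequence $L(i)i^{-s}$ is bounded and $\delta_0\to0$, so $\max_i|x_i|\to0$. By (S1), $\T(x_i)$ is nonnegative, and hence $\T(x_i)\gtrsim|x_i|^n$. Lemma~\ref{lem:sign}, applied to the standardized momentum, gives
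$f_i^\top K_tf_i\ge\Var(f_i^\top S_t)\gtrsim|x_i|^n$. By (S2), (H4) and (C1),
\begin{equation}\label{eq:each}
 \kappa_tb_i(t)=\frac{\eta^2(B_t)_{ii}}{N_t}
 \gtrsim\frac{\eta^2w_t\bar d_t^{\,2}}{N_t}|x_i|^n
 \gtrsim\frac{|x_i|^n}{Z_k}.
\end{equation}
Since $Z_k^{1/n}\ge L(1)>0$, the triangle inequality gives
$\|x\|_n\ge\delta_0Z_k^{1/n}-\|e\|_1\gtrsim\delta_0Z_k^{1/n}$.
Summing \eqref{eq:each} yields $\kappa_t\gtrsim\delta_0^n=\delta$. If $k$ is bounded, then $Z_k$ is bounded and each $x_i\gtrsim\delta_0$, so \eqref{eq:each} gives the second claim.
\end{proof}

\section{Proof of entropy decay}
\label{app:step}
\begin{proof}[Proof of Proposition~\ref{prop:step}]
Drop the index $t$ and write $p^+=p(t+1)$. Expand $C_{t+1}=d^{-1}(W-\eta U)^\top(W-\eta U)$ and insert (H6). On the window,
\[
 \Pi C_{t+1}\Pi=N\diag(y)-\eta R^\parallel+\eta^2R^\perp.
\]
By (C1), $N\gtrsim\Lambda$, $\kappa\le1$, and the last two terms have norm $o(\delta N/k)$. Weyl's inequality and (S3) give $\sum_{i\le k}|\lambda_i(t+1)/N-y_i^\downarrow|=o(\delta)$. In particular $\Lambda_{t+1}/N=1+o(\delta)$, and \eqref{eq:mix} follows.

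Up to a constant, $H(z)=\sum_iz_i\log z_i+\alpha_\star\sum_iz_i\log i$. Hence $H$ is convex and $H(z^\downarrow)\le H(z)$. We claim that
\begin{equation}\label{eq:jensen}
 H(p^+)\le(1-\kappa)H(p)+\kappa H(b)+o(\kappa).
\end{equation}
Together with (H7), this proves \eqref{eq:decay}.

Suppose first that \eqref{eq:ratio} holds. For probability vectors $z,z'$ with $\max_i|\log(z_i/q_i)|\le M$, the tangent inequality at $z$ gives
\begin{equation}\label{eq:tangent}
 H(z)-H(z')\le\sum_i(z_i-z_i')\log(z_i/q_i)\le M\|z-z'\|_1.
\end{equation}
Thus $H(p^+)\le H(y^\downarrow)+o(\delta)\le H(y)+o(\delta)$. Convexity and $\kappa\ge c_0\delta$ give \eqref{eq:jensen}.

If instead $k$ is bounded, we move the error into $b$. By \eqref{eq:mix}, $p^+=((1-\kappa)p+\kappa b')^\downarrow$ for some $b'$ with sum one and $\kappa\|b'-b\|_1=o(\delta)$. Proposition~\ref{prop:energy} shows that $b'\ge0$ and $\|b'-b\|_1=o(1)$. By uniform continuity on the simplex, $H(b')=H(b)+o(1)$. Convexity again gives \eqref{eq:jensen}.
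\end{proof}

\section{Proof of the hitting law}
\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Since $(p_1-\theta)_+\le|p_1-q_1|\le\frac12\|p-q\|_1$, Pinsker's inequality gives
\[
 H_t\le\Psi_t\le(1+\nu/2)H_t.
\]
So $H_t>\eps/(1+\nu/2)$ before onset, and for large $d$ the error in \eqref{eq:decay} is at most $\frac12(1-\eta_0)\kappa_tH_t$. Since $\kappa_t\ge c_0\delta$, we get $H_{t+1}\le(1-c\delta)H_t$. Every $t<\tau_\eps$ therefore satisfies
\[
 \eps<\Psi_t\le(1+\nu/2)\,e^{-c\delta t}\,\Psi_0,
\]
which proves \eqref{eq:upper}.

(b) By \eqref{eq:mix} and (C3), $p_1(t+1)\le(1-\kappa_t)p_1(t)+\kappa_t\theta+o(\kappa_t)$. Hence
\[
 \bigl(p_1(t+1)-\theta\bigr)_+^2\le(1-\kappa_t)\bigl(p_1(t)-\theta\bigr)_+^2+o(\kappa_t).
\]
Add $\nu$ times this to \eqref{eq:decay}, and absorb the error as in (a), using $\Psi_t>\eps$.

(c) For the deterministic flow, the conditional expectation in \eqref{eq:nt} can be erased. The same is true for the stated random flow. There $y(t)$ is $\F_t$-measurable, so by \eqref{eq:mix} and \eqref{eq:tangent} the possible values of $\Psi_{t+1}$ given $\F_t$ lie in an interval of length $o(\delta)=o(\delta\Psi_t)$. In both cases, iteration and $\delta\to0$ give
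\[
 \Psi_t\ge\Psi_0\,e^{-(c_2+o(1))\delta t}\qquad(t\le\tau_\eps).
\]
Moreover, $\ell$ is bounded. For bounded $k$ the potential itself is bounded, and under \eqref{eq:ratio} we have $\Psi_0\le(1+o(1))\Psi_1\le(1+o(1))(M+\nu)$. So any $t\le\tau_\eps$ with $\Psi_t\le\eps+o(1)$ satisfies
\[
 t\ge\frac{\ell-o(1)}{(c_2+o(1))\delta}=\frac{\ell}{c_2\delta}-o(1/\delta).
\]
Take $t=\tau_\eps$, which is finite by (a). For a finite-width approximation with onset time $\widetilde\tau_\eps$, take $t=\min(\tau_\eps,\widetilde\tau_\eps)$ on the event where the approximation holds.
\end{proof}

\section{Why the inherited conditions are retained}
\label{app:nofree}
This appendix is not part of the proof. It gives matrix sequences that satisfy (H6) and (H7), with $b_i(t)\propto L(i)^ni^{-\alpha_\star}$, and for which a conclusion fails when one of (C1), (S3), (C2), (C3) is omitted. We do not claim that they are Adam trajectories.

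Take $\eta=1$, $h,d\ge2k$, and orthonormal families $(u_i,u_i')_{i\le k}$ in $\R^h$ and $(v_i,v_i')_{i\le k}$ in $\R^d$. For $g_i\ge0$ let
\[
 W=\sqrt d\sum_i\sqrt{\lambda_i}\,u_iv_i^\top,\qquad
 U=\sqrt d\sum_i\sqrt{g_i}\,u_i'v_i^\top.
\]
Then $W^\top U=0$, so we take $a_t=0$, $R^\parallel=0$ and $B+R^\perp=\diag(g)$. The new eigenvalues are $\lambda_i+g_i$. The construction is repeated at each step, with $R^\perp=0$ unless stated otherwise.

\paragraph{Without (C1).} Fix $k$ and $p(0)$, and let $g=\delta^2\Lambda q$. Then $b=q$ and $p(t)-q=(1+\delta^2)^{-t}(p(0)-q)$. Hence $\tau_\eps\gtrsim\delta^{-2}$.

\paragraph{Without (S3).} Let $g=\delta\Lambda q$ with all $\lambda_i>0$, and let $\widetilde u_i$ be the left singular vectors of $W-U$. Add $\sqrt d\sum_i\sqrt{A\lambda_i-g_i}\,\widetilde u_i(v_i')^\top$ to $U$, where $A=\max_ig_i/\lambda_i$. This term vanishes on the window, so (H6) is unaffected. The new eigenvalues are $(1+A)\lambda_i$, and the profile never moves.

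\paragraph{Without (C2).} Let $\alpha_\star=2$, $k\to\infty$ and $\omega=1/\log k$. Let $\pi$ be the uniform probability vector and $p=(1-\omega)q+\omega\pi$. Take $B=(1-\omega)\delta\Lambda\diag(q)$ and $R^\perp=(\omega\delta\Lambda/k)I$. Then $b=q$ and $g=\delta\Lambda p$, so $p$ is stationary. Shannon entropy of this mixture exceeds the mixed entropies by at most the binary entropy of $\omega$, and $H(\pi)\ge\log k-2$. Thus $H(p)\ge\omega H(\pi)-o(1)\ge1-o(1)$, and $\tau_\eps=\infty$ for $\eps<1$ and large $d$.

\paragraph{Without (C3).} Let $k=3$, $\alpha_\star=1$, $\theta=q_1=6/11$, $b=(0.6,0.24,0.16)$ and $p^*=(0.58,0.38,0.04)$. Then $H(b)<0.01$ and $H(p^*)>0.1$. At $p^*$, in the direction of $b$, the derivative of $H$ is negative and that of $(p_1-\theta)_+^2$ is positive. Choose $\nu>0$ so that the derivative of the potential vanishes. By strict convexity, $p^*$ is its unique minimizer on this line; let $\eps$ be the minimum. Take $g=\delta\Lambda b$ and
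\[
 p(0)=b+(1+\delta)^J(p^*-b),\qquad J=\lfloor1/(10\delta)\rfloor.
\]
Then $p(J)=p^*$ and $\tau_\eps=J$. Convexity gives $H_t\ge H(p^*)$ before onset, so (H7) holds. The last step lowers $\Psi$ by only $O(\delta^2)$, so the one-step drift fails.

\section{Ledger of claims}
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item Proved: all conclusions of \cite[Theorem 8.1]{L}, in the state evolution as written out in Section~\ref{sec:model}.
\item Strengthened: the drift and the upper bound hold almost surely and without remainder terms.
\item Dropped: hypotheses 1 and 2, the upper bound on $\kappa_t$, the spike premise for the hitting law, and the ratio premise for bounded windows.
\item Not claimed: the intermediate profile asymptotics of \cite{L}, or the validity of the state evolution for a particular network.
\end{itemize}

\end{document}
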